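# Closed-Loop Frequency Response of Reset Control Systems with Frequency-Tuned Triggers: A Sharp Stability Test and Conditions for Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The closed-loop higher-order sinusoidal-input describing functions (HOSIDFs) of Zhang, Kaczmarek and HosseinNia apply to one reset state. They assume a steady state that resets at the zeros of the first error harmonic. This paper proves when such a steady state is reached, for any number of reset states and for causal triggers tuned to the input frequency. Under a non-resonance condition, the answer depends on a half-period transition matrix $M$ and two complex numbers $c,d$ computed from frequency response data.

If $|c|\ne|d|$, a sufficiently narrow anti-notch trigger has exactly one antiperiodic two-reset response, whose HOSIDFs are given in closed form. This response is stable if $M$ has spectral radius below one and $|c|>|d|$, and unstable if either inequality is strictly reversed. In the stable case, it attracts every solution when the reset intervals are confined to a small window. No window is needed if the reset element is driven by the error, the base-linear sensitivity is nonzero, and flows and jumps share a quadratic Lyapunov function. Finally, if $M$ has spectral radius below one and $|c|\ne|d|$, a low-gain phase-locked trigger attains the first-harmonic formulas exactly from every initial state.

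## 1. Introduction

This paper determines when the closed-loop describing functions of a reset control system describe its actual long-term response. Reset control originates with Clegg's integrator [2], which discards its state when its input vanishes. For a reset element in open loop, the first harmonic of the sinusoidal response is given in [3] and the higher harmonics in [4].

In closed loop, the reset instants are unknown. Saikumar et al. [4] placed them at the zeros of the first error harmonic and neglected the resetting of the other harmonics. Zhang, Kaczmarek and HosseinNia [1, Theorem 4] removed the second simplification by a factor $\Gamma(\omega)$. Their theorem assumes one reset state, the $H_\beta$ condition of [11], and first-harmonic triggering. To realize this triggering they proposed the Two-Reset Control System (T-RCS), which passes the error through an anti-notch filter. They supported it by an approximate argument, simulations and experiments.

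Related work does not establish that the filtered loop reaches the predicted response. The extension to general architectures in [5] keeps all three assumptions. The two-reset test in [6] assumes that the reset and base-linear trajectories agree on part of each cycle. The impulsive model in [7] allows several reset states, but approximates the reset instants. Dastjerdi et al. [8] give implicit equations for the reset instants and state a convergence result under $H_\beta$. That statement concerns the unfiltered trigger, as noted in [9, Remark 2], and is not used here. Local stability of forced oscillations with an unfiltered trigger was studied in [10].

The contributions are as follows. Each requires the non-resonance condition in Assumption 1.

1. Theorem 1 extends the HOSIDFs of [1] to any number of reset states, when $|c|\ne|d|$.
2. Theorem 2 gives the exact HOSIDFs of a sufficiently narrow T-RCS and bounds the error of the first-harmonic formulas. Its stability test is necessary and sufficient outside two borderline cases. For a first-order element in a stable loop, Corollary 1 reduces $|c|>|d|$ to $\Gamma(\omega)>0$.
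3. Theorem 3 proves that every solution of such a T-RCS converges, either under the stability test and a small reset window, or under a common Lyapunov function and a structural condition. Convergence and the two-reset property thus become conclusions.
4. Theorem 4 realizes first-harmonic triggering exactly, by a low-gain causal law. It needs only stability under periodic resets and $|c|\ne|d|$.

The proofs use the impulsive description of resets [1, 7], harmonic sums in the manner of Tsypkin [14], and the idea of averaging [15]. The required averaging estimates are proved here.

Section 2 states the problem. Sections 3 and 4 give the results, Sections 5 and 6 give case studies, and Section 7 concludes.

## 2. Background and Problem Statement

### 2.1. The Definition of the Reset Control System

Consider the closed loop
$$
\dot x=Ax+Br,\qquad e=Cx+Dr,\qquad x(t_k^+)=Jx(t_k^-),\qquad r(t)=|R|\sin\omega t, \tag{1}
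$$
with $|R|>0$ and $\omega>0$. Here $J=\operatorname{diag}(\gamma,I)$, where $\gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_{n_r})$ and $|\gamma_i|<1$. Let $U$ consist of the first $n_r$ columns of the identity. We require $CU=0$, so that $e$ is continuous.

The *standard loop* of [1] has this form. It consists of a reset controller $(A_R,B_R,C_R,D_R)$ and a strictly proper linear system $\mathcal P_\alpha$ under unity feedback.

Write $\operatorname{spr}$ for the spectral radius, and define
$$
\begin{gathered}
\Phi=e^{A\pi/\omega},\quad M=J\Phi,\quad X=(j\omega I-A)^{-1}B,\quad X_r=U^TX,\quad \mathcal S_{bl}=CX+D,\\
g(s)=U^T(sI-A)^{-1}U,\qquad g_e(s)=C(sI-A)^{-1}U.
\end{gathered}
$$
Thus $\mathcal S_{bl}$ is the base-linear sensitivity. The inequality $\operatorname{spr}M<1$ is the usual stability condition for resets spaced $\pi/\omega$ apart [12]. Real and imaginary parts are taken entrywise, and sums over $n$ run over positive odd integers.

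**Assumption 1.** No odd multiple of $j\omega$ is an eigenvalue of $A$, and $-1$ is not an eigenvalue of $M$.

This holds if $A$ is Hurwitz and $\operatorname{spr}M<1$, but $A$ need not be Hurwitz.

### 2.2. Current Frequency Response Analysis of the Closed-loop Reset System

Take the standard loop with a first-order element, $A_R=-\omega_r\le0$ and $B_R\ne0$. Put
$$
G(s)=\frac1{s+\omega_r},\qquad Z_0=\frac{1+\gamma e^{-\pi\omega_r/\omega}}{(1-\gamma)(1+e^{-\pi\omega_r/\omega})},\qquad \Delta_q=-\frac{B_R\operatorname{Im}G(j\omega)}{Z_0}.
$$
The signs in $\Delta_q$ are those of [5, eq. (8)]. Let $\mathcal L_{bl}$ be the base-linear loop gain, and let $\mathcal L_{nl}(n\omega)=\frac{2j\omega}{\pi}\mathcal P_\alpha(jn\omega)C_RG(jn\omega)\Delta_q$. Under its assumptions, [1, Theorem 4] gives
$$
\mathcal S_1=\frac1{1+\mathcal L_{bl}(\omega)+\Gamma\mathcal L_{nl}(\omega)},\qquad
\mathcal S_n=-\frac{\Gamma\mathcal L_{nl}(n\omega)\,|\mathcal S_1|e^{jn\angle\mathcal S_1}}{1+\mathcal L_{bl}(n\omega)}\quad(n\ge3\text{ odd}), \tag{2}
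$$
where
$$
\Gamma^{-1}=1+\frac1{\operatorname{Im}G(j\omega)}\sum_{n\ge3}\operatorname{Im}\frac{G(jn\omega)\mathcal L_{nl}(n\omega)}{1+\mathcal L_{bl}(n\omega)}. \tag{3}
$$

### 2.3. Problem Statement

The trigger signal $e_s$ of the T-RCS is the error filtered by
$$
\mathcal C_s(s)=\frac{Q_1}{Q_2}\cdot\frac{s^2+\omega s/Q_1+\omega^2}{s^2+\omega s/Q_2+\omega^2}. \tag{4}
$$
This is the filter of [1], normalized by $\mathcal C_s(j\omega)=1$. We fix $Q_1>0$ and take $Q_2$ large. Given $0<\tau_1<\pi/\omega<\tau_2\le\infty$, the reset instants are
$$
t_{k+1}=\min\big\{t_k+\tau_2,\ \inf\{t\ge t_k+\tau_1:e_s(t)=0\}\big\}. \tag{5}
$$
For $\tau_2=\infty$, this is the zero-crossing law with time regularization [13], and $\tau_1$ may be arbitrarily small. Every initial time $t_0$ and every initial loop and filter state determine one solution on $[t_0,\infty)$.

We use the following terms.

- A signal is *antiperiodic* if a shift by $\pi/\omega$ changes its sign.
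- A *two-reset solution* is an antiperiodic solution whose resets are $\pi/\omega$ apart.
- Its *stability* means stability of the corresponding fixed point of the map from one reset to the next.
- A solution *converges* to it if, after a shift of index, the differences of the reset instants and of the post-reset states decay exponentially. The difference of the error signals then decays exponentially too, because both are Lipschitz.

The problem is to compute the two-reset solution and to decide when solutions converge to it.

## 3. The Frequency Response Analysis for Prescribed Reset Instants

Define
$$
Z=\tfrac12(I+\gamma)(I-\gamma)^{-1}+\frac{2\omega}{\pi}\sum_n\operatorname{Re}g(jn\omega),\qquad N_n=-\frac{2j\omega}{\pi}g_e(jn\omega)Z^{-1}, \tag{6}
$$
$$
c=\mathcal S_{bl}-\frac\omega\pi g_e(j\omega)Z^{-1}X_r,\qquad d=\frac\omega\pi g_e(j\omega)Z^{-1}\overline{X_r}. \tag{7}
$$
The terms of the series are $O(n^{-2})$. In the standard loop, these quantities depend on the plant only through the values $\mathcal P_\alpha(jn\omega)$.

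**Lemma 1** (The response to periodic resets). Under Assumption 1, $Z$ is invertible. For each $\theta\in\mathbb R$, system (1) with resets at $t_k=(k\pi-\theta)/\omega$ has exactly one antiperiodic solution $x_\theta=x_{\theta+\pi}$. Its error is
$$
e_\theta(t)=|R|\sum_n\operatorname{Im}\big(\mathcal S_n(\theta)e^{jn\omega t}\big),\qquad
\mathcal S_n(\theta)=\delta_{n1}\mathcal S_{bl}+N_n\operatorname{Im}(X_re^{-j\theta})\,e^{jn\theta}, \tag{8}
$$
where $\delta_{n1}$ is the Kronecker symbol. In particular, $\mathcal S_1(\theta)=c+de^{2j\theta}$.

*Proof.* See Appendix A.

As the reset phase varies, the first harmonic traces a circle with centre $c$ and radius $|d|$. The inequality $|c|>|d|$ says that the origin lies outside this circle.

**Theorem 1** (The closed-loop HOSIDF for any number of reset states). Let Assumption 1 hold and let $|c|\neq|d|$. Exactly one of the solutions $x_\theta$ resets at the zeros of its own first error harmonic. Its phase is $\theta_*=\arg(c-\bar d)$. Its even harmonics vanish, and
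$$
\mathcal S_1(\theta_*)=\frac{|c|^2-|d|^2}{\bar c-d},\qquad
\mathcal S_n(\theta_*)=N_n\operatorname{Im}(X_re^{-j\theta_*})e^{jn\theta_*}\quad(n\ge3\text{ odd}). \tag{9}
$$

*Proof.* See Appendix A.

In the standard loop, the complementary sensitivities are $\mathcal T_n=\delta_{n1}-\mathcal S_n$.

**Corollary 1** (The meaning of $\Gamma$). In the setting of Section 2.2, let $A$ be Hurwitz, $\operatorname{spr}M<1$ and $\mathcal S_{bl}\ne0$. Then $Z>0$, $Z_0>0$, and
$$
|c|^2-|d|^2=|\mathcal S_{bl}|^2\,\frac{Z_0}{Z}\,\Gamma^{-1}.
$$
Hence $|c|>|d|$ if and only if $\Gamma^{-1}>0$. If $\Gamma^{-1}\ne0$, then (9) coincides with (2).

*Proof.* See Appendix A.

## 4. The Frequency Response Analysis for Causal Triggers

The thresholds below may depend on the system, on $\omega$, and on the fixed trigger parameters. They do not depend on $|R|$ or on the initial condition.

**Theorem 2** (The exact HOSIDF and the stability test for the T-RCS). Let Assumption 1 hold and let $|c|\ne|d|$. For all sufficiently large $Q_2$, the system (1), (4), (5) has the following properties.

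(a) It has exactly one two-reset solution. The loop state of this solution is $x_{\theta_Q}$, where
$$
\theta_Q=\arg\Xi,\qquad \Xi=\mathcal S_{bl}+\sum_n\operatorname{Im}\big(\mathcal C_s(jn\omega)N_n\big)X_r\neq0. \tag{10}
$$

(b) Its HOSIDFs are exactly $\mathcal S_n(\theta_Q)$. There is a constant $K$, independent of $n$ and $Q_2$, such that
$$
|\mathcal S_n(\theta_Q)-\mathcal S_n(\theta_*)|\le \frac K{nQ_2}.
$$

(c) It is exponentially stable if $\operatorname{spr}M<1$ and $|c|>|d|$. It is unstable if $\operatorname{spr}M>1$ or $|c|<|d|$.

*Proof.* See Appendix C.

The next theorem covers all initial conditions, including a filter at rest, whose phase is undefined.

**Theorem 3** (Global convergence of the T-RCS).

(a) Let Assumption 1 hold, with $\operatorname{spr}M<1$ and $|c|>|d|$. There is $\eta_1\in(0,\pi)$ with the following property. For each $\eta\in(0,\eta_1]$, take $\tau_1=(\pi-\eta)/\omega$ and $\tau_2=(\pi+\eta)/\omega$. Then, for all sufficiently large $Q_2$, every solution converges to the two-reset solution.

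(b) Suppose that the reset states $x_r=U^Tx$ obey $\dot x_r=A_rx_r+B_re$ between resets, and that some $P=P^T\succ0$ satisfies
$$
A^TP+PA\prec0,\qquad J^TPJ\preceq P. \tag{11}
$$
Then, at every $\omega>0$ with $\mathcal S_{bl}\ne0$, Assumption 1 holds, $\operatorname{spr}M<1$ and $|c|>|d|$. For any admissible $\tau_1,\tau_2$, including $\tau_2=\infty$, and all sufficiently large $Q_2$, every solution converges to the two-reset solution.

In both cases, after a finite time the reset instants are exactly the zeros of $e_s$.

*Proof.* See Appendix D.

Condition (11) is the Lyapunov form of the $H_\beta$ condition with $\beta=0$. Part (a) needs no $H_\beta$ condition, and its window acts only during the transient.

The anti-notch filter realizes (9) up to $O(1/Q_2)$, and does not do so stably when $|c|<|d|$. The phase-locked loop principle [16] removes both limitations. Starting from any $t_0$ and $\chi_0=0$, set
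$$
t_{k+1}=t_k+\frac{\pi-\mu\chi_k}{\omega},\qquad
\chi_{k+1}=(-1)^k\sqrt\omega\,\frac{\int_{t_k}^{t_{k+1}}e(t)\cos\omega(t-t_k)\,dt}{\big(\int_{t_k}^{t_{k+1}}e(t)^2dt\big)^{1/2}}, \tag{12}
$$
with $\chi_{k+1}=0$ if the denominator vanishes. This law uses only $\omega$, the gain $\mu$, and past values of $e$.

**Theorem 4** (Exact realization of the closed-loop HOSIDF). Let Assumption 1 hold, with $\operatorname{spr}M<1$ and $|c|\ne|d|$. For all sufficiently small $\mu>0$, every solution of (1), (12) converges to $x_{\theta_*}$. The limiting resets are exactly the zeros of the first error harmonic, and the HOSIDFs are exactly (9).

*Proof.* See Appendix E.

## 5. Case Study 1: A Clegg Integrator Loop

Take a Clegg integrator with $\gamma=0$, and $\mathcal P_\alpha(s)=(1-8s)/(s^2+3s+11)$. The base-linear complementary sensitivity is $T(s)=(1-8s)/(s+1)^3$, and $g=(1-T)/s$. One realization has
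$$
A=\begin{bmatrix}0&-1&8\\0&0&1\\1&-11&-3\end{bmatrix},\qquad (A+I)^3=0,\qquad\|A+I\|_\infty=14.
$$
For $\omega\le1/4$ and $t=\pi/\omega$, it follows that $\|\Phi\|_\infty\le e^{-t}(1+14t+98t^2)<0.06$. Hence $\operatorname{spr}M<1$, and (A.1) gives $|Z-1|<0.07$. By (A.2), $\Gamma^{-1}$ has the sign of
$$
Z+\frac2\pi\operatorname{Im}T(j\omega)=Z-\frac{2\omega(11-25\omega^2)}{\pi(1+\omega^2)^3}.
$$

**Frequencies $\omega\le1/8$.** The subtracted term is below $0.88$, so Theorem 3(a) gives global convergence for a small window and large $Q_2$.

The loop nevertheless fails the $H_\beta$ condition assumed in [1]. Indeed, with $y=\nu^2$,
$$
(1+y)^3\operatorname{Re}(g+\beta T)(j\nu)=11-25y+\beta(1-27y+8y^2).
$$
At the larger root of $1-27y+8y^2$, this is negative for every $\beta$.

**Frequency $\omega=1/4$.** Here $\operatorname{Im}T(j\omega)=-9664/4913$, so the subtracted term exceeds $1.25$ and $\Gamma<0$. By Theorem 2, the two-reset solution is unstable for all large $Q_2$. This occurs although both the base-linear loop and the periodically reset loop are stable. By Theorem 4, the trigger (12) with small $\mu$ still attains (2) from every initial state.

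## 6. Case Study 2: A Bank of First-Order Reset Elements

Let $\dot x_i=-a_ix_i+e$ for $i=1,\dots,n_r$, and let $\dot y=-a_0y+\sum_ik_ix_i$ and $e=r-y$. All $a_i$ and $k_i$ are positive, and the $\gamma_i\in(-1,1)$ are arbitrary.

The matrix $P=\operatorname{diag}(k_1,\dots,k_{n_r},1)$ satisfies (11), because the cross terms cancel. The open loop has no imaginary poles, so $\mathcal S_{bl}\ne0$. Theorem 3(b) therefore applies at every frequency. For large $Q_2$, equations (8) and (10) give the limiting response from every initial state. For $n_r>1$, this system is outside the scope of [1] and [5].

## 7. Conclusion

For triggers tuned to the input frequency, the two-reset and convergence assumptions behind the closed-loop HOSIDF can be replaced by checkable conditions, for any number of reset states. Stability under a narrow anti-notch trigger is decided by $\operatorname{spr}M$ and by the position of the origin relative to the circle $c+de^{2j\theta}$.

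The thresholds on $Q_2$, $\eta$ and $\mu$ are shown to exist but are not computed, so the particular value $Q_2=100$ used in [1] is not certified. The borderline cases $\operatorname{spr}M=1$ and $|c|=|d|$ remain open. No claim is made for unfiltered or mistuned triggers.

## Appendix A. Proofs for Lemma 1, Theorem 1 and Corollary 1

In all appendices, time and amplitude are scaled so that $\omega=|R|=1$. All the reset laws are invariant under amplitude scaling.

**Proof for Lemma 1.** Put $\xi=x-\operatorname{Im}(Xe^{jt})$, so that $\dot\xi=A\xi$ between resets. By Assumption 1, $I+\Phi$ is invertible. Hence, for each $w\in\mathbb R^{n_r}$, there is exactly one such antiperiodic $\xi$ with jump $Uw$ at $t=-\theta$. Its right and left limits there are $\xi_0=(I+\Phi)^{-1}Uw$ and $-\Phi\xi_0$. For odd $n$, its $n$th phasor is
$$
\frac{2j}\pi\int_{-\theta}^{\pi-\theta}\xi(t)e^{-jnt}dt=\frac{2j}{\pi}e^{jn\theta}(jnI-A)^{-1}Uw.
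$$
By Dirichlet's theorem, the mean of the two one-sided limits of $U^Tx$ at $-\theta$ equals
$$
\operatorname{Im}(X_re^{-j\theta})+\frac2\pi\sum_n\operatorname{Re}g(jn)\,w.
$$
The reset rule holds if and only if this mean equals $-\frac12(I+\gamma)(I-\gamma)^{-1}w$, that is,
$$
Zw=-\operatorname{Im}(X_re^{-j\theta}).
$$
If $Zw=0$, the same computation shows that $\xi$ solves the unforced reset system. Then $\xi_0=-M\xi_0$, so $\xi_0=0$ and $w=0$. Thus $Z$ is invertible and $w$ is unique, which gives (8). Expanding the imaginary part for $n=1$ gives $c+de^{2j\theta}$. ∎

For $n_r=1$, the mean of the limits of $\xi$ is also $\frac12(I-\Phi)\xi_0$. Together with the rank-one determinant formula, this gives
$$
(1-\gamma)Z=1-(1-\gamma)U^T\Phi(I+\Phi)^{-1}U=\frac{\det(I+M)}{\det(I+\Phi)}. \tag{A.1}
$$

**Proof for Theorem 1.** The circle $\mathcal S_1(\theta)$ avoids zero. The resets are therefore the zeros of the first harmonic exactly when
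$$
0=\operatorname{Im}\big(\mathcal S_1(\theta)e^{-j\theta}\big)=\operatorname{Im}\big((c-\bar d)e^{-j\theta}\big).
$$
Since $c\ne\bar d$, this means $\theta=\theta_*$ modulo $\pi$. Substituting $e^{2j\theta_*}=(c-\bar d)/(\bar c-d)$ gives (9). ∎

**Proof for Corollary 1.** Both determinants in (A.1) are positive, so $Z>0$. Positivity of $Z_0$ is clear. The partial fraction expansion of $\tanh$ gives
$$
Z_0=\frac{1+\gamma}{2(1-\gamma)}+\frac2\pi\sum_n\operatorname{Re}G(jn).
$$
The loop equations give
$$
g-G=B_RGg_e,\qquad X_r=B_RG(j)\mathcal S_{bl},\qquad \frac{\mathcal L_{nl}(n)}{1+\mathcal L_{bl}(n)}=-\frac{2j}\pi g_e(jn)\Delta_q .
$$
Substitution in (3) yields
$$
Z_0\Gamma^{-1}=Z_0+\frac2\pi\sum_{n\ge3}\operatorname{Re}(g-G)(jn)=Z+\frac2\pi\operatorname{Re}(G-g)(j). \tag{A.2}
$$
Put $m=(G-g)(j)/(\pi Z)$. Then $c=\mathcal S_{bl}(1+m)$ and $|d|=|\mathcal S_{bl}||m|$. Hence $|c|^2-|d|^2=|\mathcal S_{bl}|^2(1+2\operatorname{Re}m)$, which is the stated identity by (A.2).

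Now let $\Gamma^{-1}\ne0$ and write $\mathcal S_1(\theta_*)=\alpha e^{j\theta_*}$ with $\alpha$ real. By Lemma 1,
$$
\mathcal S_n(\theta_*)=\delta_{n1}\mathcal S_{bl}+\frac{2j}{\pi}g_e(jn)\,w\,e^{jn\theta_*}.
$$
Multiply the equation for $n=1$ by $B_RG(j)e^{-j\theta_*}$ and take imaginary parts. This gives $\alpha B_R\operatorname{Im}G(j)=-Z_0\Gamma^{-1}w$, so $w=\Gamma\Delta_q\alpha$. For odd $n$ we have $\alpha e^{jn\theta_*}=|\mathcal S_1|e^{jn\angle\mathcal S_1}$, and (2) follows. ∎

## Appendix B. Three Auxiliary Lemmas

Constants in $O(\cdot)$ do not depend on the small parameters or on the solution. The time from which an estimate holds "eventually" may depend on both.

When $|c|\ne|d|$, put $\lambda=|c-\bar d|>0$ and $\alpha=(|c|^2-|d|^2)/\lambda$. For $\theta=\theta_*+\varphi$, Lemma 1 and Theorem 1 give
$$
\mathcal S_1(\theta)e^{-j\theta}=\alpha\cos\varphi+\alpha'\sin\varphi-j\lambda\sin\varphi \tag{B.1}
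$$
for some real constant $\alpha'$.

Let $Y(\theta)$ be the right limit of $x_\theta$ at $t=-\theta$. It is linear in $(\cos\theta,\sin\theta)$. For an arbitrary reset sequence, define
$$
\theta_k=k\pi-t_k,\qquad \Delta_k=t_{k+1}-t_k,\qquad v_k=(-1)^kx(t_k^+)-Y(\theta_k).
$$

**Lemma 2** (Slowly varying reset phase). Under Assumption 1, whenever $\Delta_k\le2\pi$,
$$
v_{k+1}=-Je^{A\Delta_k}v_k+O(|\Delta_k-\pi|), \tag{B.2}
$$
$$
\frac{2j}\pi\int_{t_k}^{t_{k+1}}e(t)e^{-jt}dt=\mathcal S_1(\theta_k)+O(|v_k|+|\Delta_k-\pi|). \tag{B.3}
$$
If $\operatorname{spr}M<1$, there are $\eta_0\in(0,\pi)$ and $L$ with the following property. If $0<\eta\le\eta_0$ and eventually $|\Delta_k-\pi|\le\eta$, then eventually $v_k=O(\eta)$ and $|x(t)|\le L$.

*Proof.* Let $\hat x$ be the continuation of $x_{\theta_k}$ from $t_k^+$ without further resets. On $(t_k,t_{k+1})$,
$$
x(t)=\hat x(t)+(-1)^ke^{A(t-t_k)}v_k. \tag{B.4}
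$$
Both $\hat x$ and its derivative are uniformly bounded on $[t_k,t_k+2\pi]$. Moreover, $J\hat x(t_k+\pi)=(-1)^{k+1}Y(\theta_k)$ and $\theta_{k+1}-\theta_k=\pi-\Delta_k$. These facts give (B.2).

The left side of (B.3), evaluated for $e_{\theta_k}$ over an interval of length $\pi$, equals $\mathcal S_1(\theta_k)$. With (B.4), this gives (B.3).

Finally, choose a norm with $\|M\|<1$. For small $\eta_0$, the matrices $Je^{A\Delta_k}$ are uniform contractions. Iterating (B.2) and using (B.4) proves the last claim. ∎

**Lemma 3** (The phase recursion). Suppose $|\varphi_{k+1}-\varphi_k+\varepsilon m_k\sin\varphi_k|\le K\varepsilon^2$, where $K>0$ and $0<m_-\le m_k\le m_+$. For small $\varepsilon>0$, there is an integer $i$ such that eventually $\varphi_k=i\pi+O(\varepsilon)$.

*Proof.* Let $\delta=\arcsin(2K\varepsilon/m_-)$. Outside the $\delta$-neighbourhood of $\pi\mathbb Z$, the error is at most half the drift. Each step there moves towards the nearest even multiple of $\pi$ by at least $K\varepsilon^2$, without passing it. The $2\delta$-neighbourhood of an even multiple is forward invariant. Hence the sequence either stays forever within $\delta$ of one odd multiple, or enters one of these invariant neighbourhoods. ∎

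**Lemma 4** (A map with fast and slow variables). Consider
$$
(v,\zeta)\mapsto\big(F(v,\zeta,\varepsilon),\ \zeta+\varepsilon p(v,\zeta,\varepsilon)\big),
$$
where $F$ and $p$ are smooth near $(0,\zeta_*,0)$, $F(0,\zeta,0)\equiv0$, and $p(0,\zeta_*,0)=0$. Let $M_0=F_v$ and $\Lambda=p_\zeta$ at that point, and suppose that $I-M_0$ and $\Lambda$ are invertible.

(a) For small $\varepsilon>0$, there is a locally unique fixed point, within $O(\varepsilon)$ of $(0,\zeta_*)$. Its multipliers are the eigenvalues of $M_0$ up to $o(1)$, together with $1+\varepsilon\nu+o(\varepsilon)$ for the eigenvalues $\nu$ of $\Lambda$.

(b) Suppose also that $\operatorname{spr}M_0<1$ and that $\Lambda$ has real eigenvalues. For each $K$ and all small $\varepsilon$, every orbit that eventually stays within $K\varepsilon$ of $(0,\zeta_*)$ converges exponentially to the fixed point.

*Proof.* The Jacobian of the equations $(v-F,p)=0$ at $(0,\zeta_*,0)$ is block triangular, with diagonal blocks $I-M_0$ and $\Lambda$. The implicit function theorem gives the fixed point.

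With $p_v$ evaluated at $(0,\zeta_*,0)$, introduce
$$
\tilde v=\sqrt\varepsilon\,v,\qquad \tilde\zeta=\zeta+\varepsilon p_v(I-M_0)^{-1}v.
$$
Throughout any ball of radius $O(\varepsilon)$ about $(0,\zeta_*)$ in the original variables, the Jacobian in the new variables is
$$
\begin{bmatrix}M_0+O(\varepsilon)&O(\varepsilon^{3/2})\\O(\varepsilon^{3/2})&I+\varepsilon\Lambda+O(\varepsilon^2)\end{bmatrix}.
$$
Its eigenvalues tend to those of $\operatorname{diag}(M_0,I)$. For a multiplier $1+\varepsilon\nu$ with bounded $\nu$, the Schur complement reduces the characteristic equation to $\det(\nu I-\Lambda+O(\varepsilon))=0$. Hurwitz's theorem on zeros now proves (a).

For (b), split $\tilde\zeta$ into the stable and unstable subspaces of $\Lambda$ and use adapted norms. Measure all variables from the fixed point. Let $a_k$ be the norm of the unstable part. Let $b_k$ be the sum of the norms of $\tilde v$ and the stable part. Integrating the Jacobian along segments gives, for some $\kappa>0$,
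$$
\begin{aligned}
a_{k+1}&\ge(1+2\kappa\varepsilon)a_k-O(\varepsilon^{3/2})(a_k+b_k),\\
b_{k+1}&\le(1-2\kappa\varepsilon)b_k+O(\varepsilon^{3/2})(a_k+b_k)
\end{aligned}
$$
for all large $k$. If $a_k>b_k$ at one such index, then $a_{k+1}\ge(1+\kappa\varepsilon)a_k>b_{k+1}$. This persists and contradicts boundedness. Hence $a_k\le b_k$ and $b_{k+1}\le(1-\kappa\varepsilon)b_k$ for all large $k$. ∎

## Appendix C. Proof for Theorem 2

**Step 1: the filter.** Put $\varepsilon=1/Q_2$. Then
$$
\mathcal C_s(s)=Q_1\varepsilon+(1-Q_1\varepsilon)\frac{\varepsilon s}{s^2+\varepsilon s+1}.
$$
A realization with one complex state $z$ is
$$
\dot z=j\varepsilon\,(e(t)-f(t))\,e^{-jt},\qquad f=\operatorname{Im}(ze^{jt}),\qquad e_s=f+Q_1\varepsilon(e-f). \tag{C.1}
$$
Indeed, $u_1+ju_2=ze^{jt}$ satisfies $\dot u_1=-u_2$ and $\dot u_2=u_1-\varepsilon u_2+\varepsilon e$. The transition matrix of this system is $O(e^{-\varepsilon t/2})$, uniformly for $\varepsilon\le1$. Therefore
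$$
\limsup_{t\to\infty}|z|\le K_0\limsup_{t\to\infty}|e|, \tag{C.2}
$$
with $K_0$ independent of $\varepsilon$.

Write $z_k=z(t_k)$ and $h=\pi\varepsilon/2$. When $\Delta_k\le2\pi$ and $x,z$ lie in fixed bounded sets, integration of (C.1) and (B.3) give
$$
z_{k+1}=z_k+h\big[\mathcal S_1(\theta_k)-z_k+O(|v_k|+|\Delta_k-\pi|+\varepsilon)\big]. \tag{C.3}
$$

**Step 2: the return map.** At a reset with $e_s(t_k)=0$, write $z_ke^{-j\theta_k}=\sigma_k+jf_k$. The trigger equation gives
$$
f_k=-\frac{Q_1\varepsilon}{1-Q_1\varepsilon}\big[C(Y(\theta_k)+v_k)-D\sin\theta_k\big]. \tag{C.4}
$$
Thus $(v,\theta,\sigma)$ determine the state at such resets. The map to the next reset does not depend on $k$, by the symmetry $(t,x,z)\mapsto(t+\pi,-x,z)$.

Work near $(0,\theta_*,\alpha)$, where $\alpha\ne0$. At $\varepsilon=0$ we have $e_s=\sigma\sin(t+\theta)$. Its next zero is simple and occurs after time $\pi\in(\tau_1,\tau_2)$. By the implicit function theorem, the return map is smooth in $(v,\theta,\sigma,\varepsilon)$. At $\varepsilon=0$, it is $(v,\theta,\sigma)\mapsto(-Mv,\theta,\sigma)$. It therefore has the form in Lemma 4, with $\zeta=(\theta,\sigma)$ and $M_0=-M$.

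If $v_k=0$, then $v_{k+1}$ and $\Delta_k-\pi$ are $O(\varepsilon)$, so (C.4) gives $f_{k+1}-f_k=O(\varepsilon^2)$. Consequently,
$$
(z_{k+1}-z_k)e^{-j\theta_k}=\sigma_{k+1}-\sigma_k+j\sigma_k(\theta_{k+1}-\theta_k)+O(\varepsilon^2).
$$
Comparison with (C.3) and (B.1) gives, for $\varphi=\theta-\theta_*$,
$$
p(0,\theta,\sigma,0)=\frac\pi2\Big(-\frac{\lambda\sin\varphi}{\sigma},\ \ \alpha\cos\varphi+\alpha'\sin\varphi-\sigma\Big).
$$
This vanishes at $(\theta_*,\alpha)$, and $\Lambda$ has eigenvalues $-\pi/2$ and $-\pi\lambda/(2\alpha)$.

Lemma 4(a) gives a fixed point, which is a two-reset solution. Its multipliers are the eigenvalues of $-M$ up to $o(1)$, together with
$$
1-\frac{\pi\varepsilon}2+o(\varepsilon),\qquad 1-\frac{\pi\varepsilon}{2}\,\frac{|c-\bar d|^2}{|c|^2-|d|^2}+o(\varepsilon).
$$
The linearization principle proves (c).

**Step 3: uniqueness and the formulas.** By Lemma 1, every two-reset solution has loop state $x_\theta$ for some $\theta$. Its antiperiodic filter state is then unique. Since $\tau_2>\pi$, its resets are zeros of $e_s$.

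Because $CU=0$, we have $N_n=O(n^{-2})$. The Fourier series of $e_s$ therefore converges absolutely, and (8) gives
$$
e_s(-\theta)=\sum_n\operatorname{Im}\big(\mathcal C_s(jn)\mathcal S_n(\theta)e^{-jn\theta}\big)=\operatorname{Im}(\Xi e^{-j\theta}).
$$
By (7), $\mathcal S_{bl}+\operatorname{Im}(N_1)X_r=c-\bar d$. For $n\ge3$ and $Q_1\varepsilon\le1$, we have $|\mathcal C_s(jn)|\le\varepsilon\big(Q_1+n/(n^2-1)\big)$. Hence $\Xi=c-\bar d+O(\varepsilon)\ne0$, and $\theta=\theta_Q$ modulo $\pi$. This proves (a).

Finally, $\theta_Q=\theta_*+O(\varepsilon)$, and (8) gives $d\mathcal S_n/d\theta=O(1/n)$. This proves (b). ∎

## Appendix D. Proof for Theorem 3

We first show that it is enough to keep the filter state away from zero.

**Lemma 5** (Locking). Let Assumption 1 hold, with $\operatorname{spr}M<1$ and $|c|\ne|d|$. Fix $L>\rho_0>0$. For all small $\varepsilon$, every solution that eventually satisfies $|x|\le L$ and $\rho_0\le|z|\le L$ converges to the two-reset solution. Its resets are eventually exactly the zeros of $e_s$.

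*Proof.* Write $z=\rho e^{j\psi}$ with $\psi$ continuous. Then $\dot\rho$ and $\dot\psi$ are $O(\varepsilon)$. The signal $e_s$ is continuous, and between resets
$$
e_s=\rho\sin(t+\psi)+O(\varepsilon),\qquad \dot e_s=\rho\cos(t+\psi)+O(\varepsilon).
$$
Hence $e_s$ has exactly one zero near each time at which $t+\psi\in\pi\mathbb Z$, at distance $O(\varepsilon)$, and no other zeros. Consecutive zeros are $\pi+O(\varepsilon)$ apart. This spacing lies in $(\tau_1,\tau_2)$. So once a reset occurs at a zero, the later resets are exactly the later zeros.

Such a reset does occur. This is clear if $\tau_2=\infty$. Otherwise, let $s$ be the first zero at or after $t_k+\tau_1$, and put $o_k=s-t_k-\tau_1\ge0$. If $t_{k+1}$ is not a zero, then $t_{k+1}=t_k+\tau_2<s$. The zero following $s$ lies after $t_{k+1}+\tau_1$, so
$$
o_{k+1}\le o_k+\pi+O(\varepsilon)-\tau_2\le o_k-\tfrac12(\tau_2-\pi).
$$
This cannot continue indefinitely.

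Shift the index so that $\theta_k=\psi(t_k)+O(\varepsilon)$. Since $\Delta_k=\pi+O(\varepsilon)$, Lemma 2 gives $v_k=O(\varepsilon)$ eventually. Put $\varphi_k=\psi(t_k)-\theta_*$ and $\rho_k=|z_k|$. In polar form, (C.3) and (B.1) read
$$
\begin{aligned}
\varphi_{k+1}&=\varphi_k-h\lambda\rho_k^{-1}\sin\varphi_k+O(\varepsilon^2),\\
\rho_{k+1}&=(1-h)\rho_k+h(\alpha\cos\varphi_k+\alpha'\sin\varphi_k)+O(\varepsilon^2).
\end{aligned}
$$
By Lemma 3, eventually $\varphi_k=i\pi+O(\varepsilon)$ for one integer $i$. The second recursion then gives $\rho_k=(-1)^i\alpha+O(\varepsilon)$ eventually. Thus $z_k=\alpha e^{j\theta_*}+O(\varepsilon)$.

A further shift of the index, which changes $v_k$ only by a sign, gives $(v_k,\theta_k,\sigma_k)=(0,\theta_*,\alpha)+O(\varepsilon)$. Lemma 4(b) completes the proof. ∎

**Proof of part (a).** The window enforces $|\Delta_k-\pi|\le\eta$. For $\eta\le\eta_0$, Lemma 2 and (C.2) bound $x$ and $z$ eventually, independently of the solution, of $\eta$ and of $\varepsilon$. Also $v_k=O(\eta)$ eventually.

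Let $\mathbb D$ be the closed disc with centre $c$ and radius $|d|$. It is convex and contains every $\mathcal S_1(\theta_k)$. By (C.3), for $h\le1$ and large $k$,
$$
\operatorname{dist}(z_{k+1},\mathbb D)\le(1-h)\operatorname{dist}(z_k,\mathbb D)+h\,O(\eta+\varepsilon).
$$
Between resets, $z$ moves by $O(\varepsilon)$. Hence $\limsup\operatorname{dist}(z,\mathbb D)=O(\eta+\varepsilon)$. For small $\eta$ and $\varepsilon$, eventually $|z|\ge(|c|-|d|)/2$, and Lemma 5 applies. ∎

**Proof of part (b).** The reset intervals are now uncontrolled. We replace $\mathbb D$ by a convex set that is valid for every reset sequence.

*Step 1: consequences of (11).* Put $W=-(A^TP+PA)\succ0$ and $V=x^TPx$. The function $V$ does not increase at resets, and between resets
$$
\dot V=-x^TWx+2x^TPB\sin t. \tag{D.1}
$$
So $x$ has an eventual bound that is independent of the initial state and of the reset sequence. By (C.2), so does $z$. Condition (11) also shows that $A$ is Hurwitz and $M^TPM\prec P$. Hence $\operatorname{spr}M<1$ and Assumption 1 holds.

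If $U^Tx=0$, then $Jx=x$. Such an $x$ lies in the kernel of the positive semidefinite matrix $P-J^TPJ$. This gives $(I-J^T)Px=0$, and thus $U^TPx=0$. Therefore $P$ is block diagonal. Denote its first block by $P_r$.

*Step 2: a convex set avoiding zero.* Define the compact convex sets
$$
\mathcal K=\big\{\xi\text{ complex}:\ (jI-A)\xi-B\in\operatorname{range}U,\ \ \xi^*W\xi\le2\operatorname{Re}(\xi^*PB)\big\},\qquad \mathcal E=C\mathcal K+D.
$$
They are nonempty because $X\in\mathcal K$.

Suppose that $\xi\in\mathcal K$ and $C\xi+D=0$. Write $(jI-A)\xi-B=Uw$ and $\xi_r=U^T\xi$. The equation of the reset states gives $w=(jI-A_r)\xi_r$. Since $U^TAU=A_r$,
$$
0\ge\xi^*W\xi-2\operatorname{Re}(\xi^*PB)=2\operatorname{Re}(\xi^*PUw)=2\operatorname{Re}\big(\xi_r^*P_r(jI-A_r)\xi_r\big)=\xi_r^*U^TWU\xi_r .
$$
So $\xi_r=0$, $w=0$ and $\xi=X$. This contradicts $\mathcal S_{bl}\ne0$. Hence $0\notin\mathcal E$.

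*Step 3: averaged phasors approach $\mathcal K$.* For an integer $l\ge1$ and large $t$, let
$$
\hat X=\frac{j}{l\pi}\int_t^{t+2l\pi}x(s)e^{-js}ds .
$$
Integrating (D.1), including the jumps, and applying Bessel's inequality gives
$$
\hat X^*W\hat X\le\frac1{l\pi}\int_t^{t+2l\pi}x^TWx\,ds\le2\operatorname{Re}(\hat X^*PB)+O(1/l).
$$
The non-reset states have no jumps, so integration by parts gives
$$
(I-UU^T)\big((jI-A)\hat X-B\big)=O(1/l).
$$
The vectors $\hat X$ are uniformly bounded. By compactness, $\operatorname{dist}(C\hat X+D,\mathcal E)\le\delta_l$, where $\delta_l\to0$ independently of the solution and of the reset sequence.

Apply this to $x_\theta$ and let $l\to\infty$. It shows that $\mathcal S_1(\theta)\in\mathcal E$ for all $\theta$. By convexity $\mathbb D\subset\mathcal E$, so $0\notin\mathbb D$ and $|c|>|d|$.

*Step 4: the filter state leaves the origin.* For $\varepsilon l\pi\le1$ and large $t$, integration of (C.1) gives
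$$
z(t+2l\pi)=z(t)+\varepsilon l\pi\big[C\hat X+D-z(t)+O(\varepsilon l)\big].
$$
As in part (a), convexity yields $\limsup\operatorname{dist}(z,\mathcal E)\le\delta_l+O(\varepsilon l)$. Choose first $l$ large and then $\varepsilon$ small. Eventually $|z|\ge\frac12\operatorname{dist}(0,\mathcal E)>0$, and Lemma 5 applies. ∎

## Appendix E. Proof for Theorem 4

Let $\mu\le1$. By induction and the Cauchy–Schwarz inequality, $|\chi_k|\le\sqrt{2\pi}$ and $0<\Delta_k<2\pi$. Thus $\Delta_k=\pi+O(\mu)$. For small $\mu$, Lemma 2 gives $v_k=O(\mu)$ eventually.

Let $\|e_\theta\|$ denote the $L^2$ norm over a half-period. By Bessel's inequality,
$$
\|e_\theta\|\ge\sqrt{\pi/2}\,|\mathcal S_1(\theta)|\ge\sqrt{\pi/2}\,\big||c|-|d|\big|>0.
$$
Its square is a quadratic form in $(\cos\theta,\sin\theta)$. Hence the function
$$
\bar\chi(\theta)=-\frac{\pi\lambda\sin(\theta-\theta_*)}{2\|e_\theta\|}
$$
is smooth.

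We have $(-1)^k\cos(t-t_k)=\cos(t+\theta_k)$. Equations (B.1), (B.3) and (B.4) therefore give $\chi_{k+1}=\bar\chi(\theta_k)+O(\mu)$ eventually. Since $\theta_{k+1}=\theta_k+\mu\chi_k$, it follows that eventually
$$
\chi_k=\bar\chi(\theta_k)+O(\mu),\qquad \theta_{k+1}=\theta_k+\mu\bar\chi(\theta_k)+O(\mu^2).
$$
By Lemma 3, eventually $\theta_k=\theta_*+i\pi+O(\mu)$ for one integer $i$.

Apply Lemma 4 with parameter $\mu$, fast variable $(v,\chi-\bar\chi(\theta))$ and slow variable $\theta$. The map is smooth near $(0,0,\theta_*+i\pi)$, because the denominator in (12) is nonzero there.

At $\mu=0$, the map sends $v$ to $-Mv$. The new value of $\chi-\bar\chi(\theta)$ does not depend on $\chi$ and vanishes when $v=0$. Thus $M_0$ is block triangular with diagonal blocks $-M$ and $0$, so $\operatorname{spr}M_0<1$. Moreover,
$$
\Lambda=-\frac{(-1)^i\pi\lambda}{2\|e_{\theta_*}\|}\ne0.
$$

The point $(0,0,\theta_*+i\pi)$ is fixed for every $\mu$, so it is the fixed point of Lemma 4(a). By Lemma 4(b), the orbit converges to it exponentially. The fixed point is stable for even $i$ and a saddle for odd $i$. In both cases the limiting loop state is $x_{\theta_*+i\pi}=x_{\theta_*}$. Theorem 1 gives the remaining assertions. ∎
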